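\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Rescaling Twice: A Short Convergence Proof\\ for Heterogeneous Newton Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Heterogeneous Newton Boosting Machine (HNBM) draws a random subclass of base hypotheses in each round and takes a damped Newton step within it.
Parnell et al.\ showed that, when the curvature of the loss lies in $[\mu,S]$, the expected optimality gap contracts by a factor $1-\Theta^2\mu^2/S^2$ per round, where $\Theta$ is the minimum cosine angle.
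Their proof recasts the method as coordinate descent, solves for its step, and imports two propositions of Lu and Mazumder.
We prove the same theorem with one chain of inequalities, which never computes the step.
The loss and its Newton model lie between the same two quadratics, and rescaling by $\mu/S$ turns the upper quadratic into the lower one.
Using this fact twice gives the rate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Boosting builds a predictor by adding one base hypothesis at a time.
Gradient boosting fits each new hypothesis to the negative gradient of the loss \cite{friedman}, whereas libraries such as XGBoost fit it to the Newton direction \cite{xgboost}.
The HNBM of Parnell et al.\ \cite{snapboost}, which underlies their SnapBoost system, also lets the class being searched change at random from round to round.

The main theorem of that paper \cite[Theorem~2]{snapboost} is a global linear convergence rate.
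Proving it means connecting two geometries.
The algorithm selects hypotheses in a norm weighted by the current second derivatives, while the rate is stated through a fixed Euclidean angle.
The original proof makes the connection by working out exactly which step is selected and then estimating the resulting formula.

Our goal is to show that this calculation can be skipped.
It is enough to know that the selected hypothesis does at least as well, on the Newton model, as one competitor, and the competitor can be chosen by Euclidean geometry alone.

\paragraph{Contributions.}
This note offers the following:
\begin{itemize}[leftmargin=0.25in]
\item We prove \cite[Theorem~2]{snapboost} with the same assumptions, learning rate and constant. The only tools are Taylor's theorem in one variable, orthogonal projection, and the inequality $\mathbb{E}[X^2]\geq\mathbb{E}[X]^2$.
\item We obtain the theorem by averaging a contraction that holds on every run of the algorithm. The argument accounts separately for the two factors of $\mu/S$ in the rate.
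\end{itemize}

\subsection{Related Work}
\label{sec:related}

\textbf{Randomized Boosting.}
The minimum cosine angle comes from Lu and Mazumder \cite{lu}, who study first-order boosting in the space of coefficients, using structured norms and their duals.
The proof in \cite{snapboost} extends their framework to Newton steps and non-uniform sampling.
It is the only earlier proof of this exact statement that we know, and we compare with it in Section~\ref{sec:discussion}.

\textbf{Gradient Boosting and Matching Pursuit.}
Grubb and Bagnell \cite{grubb} prove a linear rate for first-order boosting directly in function space.
Locatello et al.\ \cite{locatello} do so for matching pursuit over the span of a dictionary, and their minimal intrinsic directional width corresponds to $\Theta$ for a single subclass.
We take from this literature the idea of working with predictions and projecting the gradient onto the span; see also \cite{pedregosa}.
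Bounding the optimality gap by minimizing a lower quadratic is the usual derivation of the Polyak--{\L}ojasiewicz inequality \cite{karimi}.

\textbf{Newton Methods.}
Karimireddy, Stich and Jaggi \cite{karimireddy} give a global rate for the damped Newton method.
Their trust-region analysis compares quadratic models whose curvatures differ by a constant factor, and our rescaling is a form of that device.
The closest recent work is by Zozoulenko et al.\ \cite{zozoulenko1}, who view Newton boosting, as we do, as minimizing a quadratic model over a family closed under scaling.
They derive a linear rate for one fixed family from exact identities for the step in the Hessian norm.
That rate involves the smallest Hessian-weighted cosine along the trajectory, which under random sampling can vanish even when $\Theta>0$.
Their sequel \cite{zozoulenko2} averages such cosines along the path, for a different step-size rule.

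\section{Convergence of Heterogeneous Newton Boosting}
\label{sec:main}

We first recall the setting of \cite{snapboost}, and then give the proof in full.

\subsection{Preliminaries}

Fix training examples $(x_i,y_i)$, $i\in[n]$, and a nonnegative loss $l(y,t)$ that is twice differentiable in $t$.
Only the values of a hypothesis on the training set matter, so we identify a function $f$ with the vector $(f(x_i))_{i}\in\mathbb{R}^n$.
Norms and inner products are Euclidean.

\begin{assumption}[Strong convexity and Lipschitz gradients]
\label{ass:loss}
There are constants $0<\mu\leq S$ with $\mu\leq l''(y,t)\leq S$ for all $y$ and $t$.
\end{assumption}

\begin{assumption}[Subclasses]
\label{ass:classes}
For each $k\in[K]$, the subclass $\mathcal{H}^{(k)}$ consists of all real multiples of the members of a finite, nonempty set $\bar{\mathcal{H}}^{(k)}$ of unit vectors.
\end{assumption}

Let $V\subseteq\mathbb{R}^n$ be the span of all the subclasses, and put
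\begin{equation*}
L(f)=\sum_{i=1}^n l(y_i,f_i),\qquad L^*=\inf_{f\in V}L(f).
\end{equation*}
In \cite{snapboost} the unit vectors form the columns of a matrix $B$ and a model is written $f=B\beta$.
Thus $V$ is their $\mathrm{Range}(B)$, and $L^*$ is their optimal value $L(\beta^*)$.

\subsection{The Boosting Iteration}

Algorithm~\ref{alg:hnbm} states the method for a probability vector $\Phi=(\phi_1,\ldots,\phi_K)$ and a learning rate $\epsilon>0$.
Ties in the fitting step may be broken in any way.

\begin{algorithm}[ht]
\caption{HNBM \cite{snapboost}}
\label{alg:hnbm}
\begin{algorithmic}[1]
\State $f^0\gets 0$
\For{$m=1,\ldots,M$}
  \State $g_i\gets l'(y_i,f^{m-1}_i)$ and $h_i\gets l''(y_i,f^{m-1}_i)$ for $i\in[n]$
  \State Draw $u_m\in[K]$ from $\Phi$, independently of the past
  \State Let $b_m$ minimize $\sum_i h_i(-g_i/h_i-v_i)^2$ over $v\in\mathcal{H}^{(u_m)}$
  \State $f^m\gets f^{m-1}+\epsilon b_m$
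\EndFor
\end{algorithmic}
\end{algorithm}

Fix a round $m$, and let $p$ be the orthogonal projection of $g$ onto $V$, so that $\ip{g}{v}=\ip{p}{v}$ for $v\in V$.
We compare three functions on $V$, namely the change in loss, its Newton model, and a Euclidean quadratic:
\begin{align*}
\Delta(v)&=L(f^{m-1}+v)-L(f^{m-1}),\\
Q(v)&=\ip{p}{v}+\tfrac12\textstyle\sum_i h_iv_i^2,\\
q(v)&=\ip{p}{v}+\tfrac{\mu}{2}\|v\|^2.
\end{align*}
The objective of the fitting step expands to $2Q(v)$ plus a constant, so $b_m$ minimizes $Q$ over $\mathcal{H}^{(u_m)}$.
We use no other property of $b_m$.

\subsection{Theoretical Guarantees}

The rate depends on how well a random subclass aligns with an arbitrary direction in $V$.

\begin{definition}[Minimum cosine angle \cite{lu,snapboost}]
\label{def:mca}
For nonzero $c\in V$, let
\begin{equation*}
\theta_k(c)=\max_{b\in\bar{\mathcal{H}}^{(k)}}\frac{|\ip{b}{c}|}{\|c\|}\in[0,1],
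\qquad\text{and let}\qquad
\Theta=\min_{c\in V\setminus\{0\}}\ \sum_{k=1}^K\phi_k\theta_k(c).
\end{equation*}
\end{definition}

We also set $\theta_k(0)=1$, so that $\sum_k\phi_k\theta_k(c)\geq\Theta$ for every $c\in V$.
The curvature bounds enter the proof through the following observation.

\begin{lemma}[Rescaling]
\label{lem:rescale}
Let $\epsilon=\mu/S$, and let $A$ be either $\Delta$ or $Q$. Then for all $v\in V$,
\begin{equation*}
q(v)\leq A(v)\qquad\text{and}\qquad A(\epsilon v)\leq\epsilon\, q(v).
\end{equation*}
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:loss}, $A(v)-\ip{p}{v}$ lies between $\frac{\mu}{2}\|v\|^2$ and $\frac{S}{2}\|v\|^2$.
For $Q$ this is immediate, and for $\Delta$ it is Taylor's theorem applied to each term of $L$.
The lower bound is the first claim.
The upper bound gives $A(\epsilon v)\leq\epsilon\ip{p}{v}+\frac{S\epsilon^2}{2}\|v\|^2=\epsilon\,q(v)$.
\end{proof}

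\begin{theorem}[{\cite[Theorem~2]{snapboost}}]
\label{thm:main}
Under Assumptions~\ref{ass:loss} and~\ref{ass:classes}, Algorithm~\ref{alg:hnbm} with $\epsilon=\mu/S$ satisfies
\begin{equation*}
\mathbb{E}\left[L(f^M)-L^*\right]\leq\left(1-\frac{\mu^2}{S^2}\Theta^2\right)^M\left(L(f^0)-L^*\right).
\end{equation*}
\end{theorem}

\begin{proof}
Consider round $m$, and write $\theta=\theta_{u_m}(p)$.
Completing the square shows that the minimum of $q$ is $-\|p\|^2/(2\mu)$ on $V$, and $-\ip{p}{b}^2/(2\mu)$ on the line spanned by a unit vector $b\in V$.
Taking the best line in the sampled subclass, we find $w\in\mathcal{H}^{(u_m)}$ with $q(w)=\theta^2\min_V q$.
Then
\begin{equation}
\label{eq:chain}
\Delta(\epsilon b_m)
\;\leq\;\epsilon\,q(b_m)
\;\leq\;\epsilon\,Q(b_m)
\;\overset{(*)}{\leq}\;\epsilon\,Q(\epsilon w)
\;\leq\;\epsilon^2q(w)
\;=\;\epsilon^2\theta^2\min_V q
\;\leq\;\epsilon^2\theta^2\inf_V\Delta .
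\end{equation}
Here $(*)$ holds because $b_m$ minimizes $Q$ over $\mathcal{H}^{(u_m)}$, which contains $\epsilon w$.
Every other inequality is Lemma~\ref{lem:rescale}.

The left end of \eqref{eq:chain} is $L(f^m)-L(f^{m-1})$.
Since $f^{m-1}\in V$, we also have $\inf_V\Delta=L^*-L(f^{m-1})$.
Hence
\begin{equation}
\label{eq:pathwise}
L(f^m)-L^*\leq\left(1-\epsilon^2\theta^2\right)\left(L(f^{m-1})-L^*\right).
\end{equation}
Let $\mathbb{E}_m$ denote expectation given the first $m-1$ rounds, which determine $f^{m-1}$ and $p$.
By Definition~\ref{def:mca}, $\mathbb{E}_m[\theta^2]\geq\mathbb{E}_m[\theta]^2\geq\Theta^2$.
Therefore $\mathbb{E}[L(f^m)-L^*]\leq(1-\epsilon^2\Theta^2)\,\mathbb{E}[L(f^{m-1})-L^*]$, and induction on $m$ finishes the proof.
\end{proof}

The chain \eqref{eq:chain} shows where each factor in the rate arises.
The first $\mu/S$ pays for damping the step, and the second for fitting with the weights $h_i$, which may be as large as $S$.
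The factor $\theta^2$ pays for searching one subclass instead of all of $V$.

\section{Discussion}
\label{sec:discussion}

\textbf{Comparison with the Original Proof.}
The argument in \cite{snapboost} occupies three appendices and has five stages:
\begin{enumerate}[label=(\roman*),leftmargin=0.4in,itemsep=0pt]
\item a reformulation as coordinate descent, with closed forms for the step length and the selected coordinate;
\item a descent estimate in terms of the partial derivatives normalized by their curvatures;
\item a lemma bounding the expected decrease by a $\Phi$-weighted norm of those quantities;
\item a comparison of that norm with the same norm of the gradient;
\item a lower bound on the latter in terms of the optimality gap, imported from Propositions~4.4 and~4.5 of \cite{lu}.
\end{enumerate}
Here, Lemma~\ref{lem:rescale} and the single comparison $(*)$ replace stages (i), (ii) and (iv).
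They also make the Hessian-norm identities of \cite{zozoulenko1} unnecessary.
This use of one rescaling for both the loss and its model is our contribution.
Stage (v) becomes the inequality $\min_V q\leq\inf_V\Delta$, by the known projection idea credited in Section~\ref{sec:related}.
Of stage (iii), only the scalar inequality $\mathbb{E}_m[\theta^2]\geq\mathbb{E}_m[\theta]^2$ remains.

\textbf{Other Fitting Rules.}
The proof never uses that the $h_i$ are the current second derivatives.
Theorem~\ref{thm:main} therefore holds for any weights in $[\mu,S]$, including weights kept from an earlier round.
It also holds when $b_m$ minimizes the true change in loss $\Delta$ over the sampled subclass: write $\Delta$ for $Q$ in \eqref{eq:chain}.

\textbf{Smaller Learning Rates.}
For $0<\eta\leq\epsilon=\mu/S$, convexity and $\Delta(0)=0$ give $\Delta(\eta b_m)\leq(\eta/\epsilon)\Delta(\epsilon b_m)$.
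Placing this in front of \eqref{eq:chain} yields the contraction factor $1-\eta\mu\Theta^2/S$ for learning rate $\eta$.

\section{Conclusion}

We have derived the linear rate of heterogeneous Newton boosting by comparing the fitted hypothesis with one rescaled Euclidean competitor.
The proof is self-contained and keeps the original constant.
It also gives the contraction \eqref{eq:pathwise} for every sequence of sampled subclasses.

\section*{Broader Impact}

This note simplifies the analysis of an existing algorithm.
The guarantee concerns training loss, and says nothing about the generalization, privacy or fairness of the fitted model.

{\small
\begin{thebibliography}{99}

\bibitem{xgboost}
T.~Chen and C.~Guestrin.
XGBoost: A scalable tree boosting system.
In \emph{KDD}, 2016.

\bibitem{friedman}
J.~H. Friedman.
Greedy function approximation: A gradient boosting machine.
\emph{Annals of Statistics}, 29(5):1189--1232, 2001.

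\bibitem{grubb}
A.~Grubb and J.~A. Bagnell.
Generalized boosting algorithms for convex optimization.
In \emph{ICML}, 2011. arXiv:1105.2054.

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition.
In \emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem{karimireddy}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi.
Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients.
arXiv:1806.00413, 2018.

\bibitem{locatello}
F.~Locatello, R.~Khanna, M.~Tschannen, and M.~Jaggi.
A unified optimization view on generalized matching pursuit and Frank--Wolfe.
In \emph{AISTATS}, 2017. arXiv:1702.06457.

\bibitem{lu}
H.~Lu and R.~Mazumder.
Randomized gradient boosting machine.
\emph{SIAM Journal on Optimization}, 30(4), 2020. arXiv:1810.10158.

\bibitem{snapboost}
T.~Parnell, A.~Anghel, M.~{\L}azuka, N.~Ioannou, S.~Kurella, P.~Agarwal, N.~Papandreou, and H.~Pozidis.
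SnapBoost: A heterogeneous boosting machine.
In \emph{NeurIPS}, 2020. arXiv:2006.09745.

\bibitem{pedregosa}
F.~Pedregosa, G.~Negiar, A.~Askari, and M.~Jaggi.
Linearly convergent Frank--Wolfe with backtracking line-search.
In \emph{AISTATS}, 2020. arXiv:1806.05123.

\bibitem{zozoulenko1}
N.~Zozoulenko, D.~Falkowski, T.~Cass, and L.~Gonon.
Gradient regularized Newton boosting trees with global convergence.
arXiv:2605.00581, 2026.

\bibitem{zozoulenko2}
N.~Zozoulenko, D.~Falkowski, T.~Cass, and L.~Gonon.
Affine-invariant cubic Newton with weak learners.
arXiv:2610.33516, 2026.

\end{thebibliography}
}

\end{document}
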